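\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title[A Short Proof of the Tight Averaging Bound]{A Short Proof of the Tight Averaging Bound for Sums of Periodic Set-Valued Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bright's $O(\e)$ bound for averaging a bounded, Lipschitz differential inclusion whose right-hand side is a Minkowski sum of time-periodic set-valued mappings. One estimate on time shifts of the support function, followed by a separating hyperplane, handles all the periods and both directions of the approximation at once. The constant is no larger than the original one, and for integrable summands the sum of the periods can be replaced by the longest period. An example shows that the bound does not extend, as had been stated, to sums of periodic terms that share a control.
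\end{abstract}

\maketitle

\section{Introduction}

When the right-hand side of a differential inclusion is small and oscillates in time, averaging replaces it by an autonomous one, and one asks how far this moves the solution set. We study the question on the interval $I=[0,\e^{-1}]$ for
\begin{equation}
\dot x\in\e F(t,x),\quad x(0)=x_0,\label{eq:inc}
\end{equation}
where $F$ has compact convex values, is bounded by $M$, is measurable in $t$ and is $K$-Lipschitz in $x$. The averaged inclusion is
\begin{equation}
\dot y\in\e\bar F(y),\quad y(0)=x_0,\qquad\text{where}\quad
\bar F(x)=\lim_{T\to\infty}\frac1T\int_0^TF(s,x)\,ds.\label{eq:avg}
\end{equation}
Here integrals of sets are Aumann integrals, and limits of sets are Hausdorff limits. The \emph{approximation error} is the Hausdorff distance, in the supremum norm on $I$, between the solution sets of \eqref{eq:inc} and \eqref{eq:avg}.

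Suppose that $F$ is a Minkowski sum
\[
F(t,x)=F_1(t,x)+\dots+F_m(t,x)
\]
in which $F_j$ has period $T_j$ in $t$. The main theorem of Bright \cite[Corollary 4.6]{B14} bounds the approximation error by $\e M(1+\frac32Ke^K)\sum_jT_j$. Under the same hypotheses we prove the bound
\begin{equation}
\e M\Bigl(1+\frac K2\Bigr)e^K\sum_{j=1}^mT_j,\label{eq:main}
\end{equation}
which implies Bright's because $e^K\le1+Ke^K$. When the summands are integrable in time, the same argument recovers his estimate for non-periodic sums \cite[Theorem 4.5]{B14}, and it allows $\sum_jT_j$ in \eqref{eq:main} to be replaced by $\max_jT_j$.

The proof in \cite{B14}, the only earlier one we know, compares an inclusion with its moving average over one period. Each direction of the comparison has its own construction. The harder one represents a velocity by a jointly measurable selection in two time variables and then rearranges a double integral. The comparison is applied $m$ times, along a chain of intermediate inclusions.

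We keep Bright's idea of averaging over time shifts, but apply it to a single real number: the integral of the support function of $F$ along a given solution, in a direction $p(t)$ of bounded variation. A shift by $s$ changes this number by $O(|s|)$, and a separating hyperplane turns that fact into a nearby trajectory. The estimate is symmetric in $F$ and $\bar F$, so one argument gives both directions. No selection in two variables and no intermediate inclusion is needed. The entire proof consists of Lemma \ref{lem:key} and the paragraph following Theorem \ref{thm:main}.

The result applies to control systems in which each periodic term has its own control. In \cite{B14} an $O(\e)$ bound is also stated for terms that share a control, and is deduced from a bound for mappings with periodic coordinates. Neither extension holds in general, as we show in the last section.

The case $m=1$ is due to Plotnikov \cite{P}; see the survey of Klymchuk, Plotnikov and Skripnik \cite{KPS}. Bombrun and Pomet \cite[Section 3]{BP} treat periodic systems that are linear in the control. They also use a selection in two variables and a time shift, and they describe the averaged system by its support function. For differential equations, error estimates through local averages and convolution were developed by Artstein \cite{A} and Bright \cite{B09,B11}. The convex sets of trajectories to which we apply separation were studied by Bridgland \cite{Br}, and our last step is the standard proof of Filippov's estimate for convex values. Our contribution is to carry out the shift on the dual side.

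Section \ref{sec:not} fixes the notation and hypotheses, and Section \ref{sec:key} proves the key lemma. The averaging bounds are deduced in Section \ref{sec:avg}. Section \ref{sec:control} concerns control systems.

\section{Notation and Assumptions}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on $I$, $d_H$ for the Hausdorff distance and $\E$ for expectation. Solutions are absolutely continuous and satisfy their inclusion almost everywhere.

The support function of a non-empty bounded set $D\subset\R^d$ is $h_D(p)=\sup_{v\in D}p\cdot v$, for $p\in\R^d$. It satisfies
\begin{equation}
h_{D+D'}=h_D+h_{D'},\qquad|h_D(p)-h_{D'}(p)|\le|p|\,d_H(D,D').\label{eq:supp}
\end{equation}
For compact convex sets $d_H(D,D')=\max_{|p|=1}|h_D(p)-h_{D'}(p)|$, and the point of $D$ nearest to $v$ depends continuously on $(v,D)$; see \cite[Sections 1.7--1.8]{S}.

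We call $t\mapsto D(t)$ \emph{integrable} if it is measurable, has non-empty compact values and is bounded by a locally integrable function. A mapping of $(t,x)$ is called integrable if it is so for each fixed $x$. For integrable $D(\cdot)$ and a step function $p(\cdot)$,
\begin{equation}
\sup_w\int_a^bp(t)\cdot w(t)\,dt=\int_a^bh_{D(t)}(p(t))\,dt,\label{eq:aumann}
\end{equation}
where $w$ ranges over the measurable selections of $D$. This is the usual formula for the support function of an Aumann integral \cite[Section 8.6]{AF}, applied on each interval where $p$ is constant.

Our hypotheses are those of \cite{B14}. As in that paper we work on the whole of $\R^d$; variants are discussed in Remark \ref{rem:variants}.

\begin{assumption}\label{ass}
The mapping $F:\R\times\R^d\rightrightarrows\R^d$ has the following properties.
\begin{enumerate}
\item Its values are non-empty, compact and convex, and lie in $\{v:|v|\le M\}$.
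\item It is measurable in $t$, and $d_H(F(t,x),F(t,x'))\le K|x-x'|$ for all $t,x,x'$.
\item The limit $\bar F(x)$ in \eqref{eq:avg} exists for every $x$.
\end{enumerate}
\end{assumption}

Let $h(t,x,p)$ and $\bar h(x,p)$ be the support functions of $F(t,x)$ and $\bar F(x)$. Then $h(t,x,0)=0$ and
\begin{equation}
|h(t,x',p')-h(t,x,p)|\le M|p'-p|+K|p|\,|x'-x|.\label{eq:lip}
\end{equation}
By \eqref{eq:aumann}, $\bar h(x,p)$ is the time average of $h(\cdot,x,p)$. In particular, $\bar F$ has properties (1) and (2) with the same $M$ and $K$.

\section{Key Lemma}\label{sec:key}

The lemma says that the approximation error is small whenever a short random time shift averages the support function.

\begin{lem}\label{lem:key}
Let $F$ satisfy Assumption \ref{ass}. Let $\sigma$ be a real random variable with a density and with $\E|\sigma|<\infty$, and suppose that
\begin{equation}
\bigl|\E\,h(t+\sigma,x,p)-\bar h(x,p)\bigr|\le\eta|p|\qquad\text{for all }t\in I\text{ and }x,p\in\R^d.\label{eq:hyp}
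\end{equation}
Then the approximation error is at most $e^K\delta$, where $\delta=\e M(2+K)\,\E|\sigma|+\eta$.
\end{lem}

\begin{proof}
Let $x(\cdot)$ solve either one of \eqref{eq:inc} and \eqref{eq:avg}, and let $\e G$ be the right-hand side of the other. Extend $x$ by constants outside $I$, so that it is $\e M$-Lipschitz on $\R$.

\emph{Step 1: shifting.} Consider a step function
\begin{equation}
p=\sum_{i=1}^nq_i\mathbf 1_{[0,t_i]},\qquad t_i=\frac{i}{n\e},\quad q_i\in\R^d,\quad\sum_{i=1}^n|q_i|=1.\label{eq:p}
\end{equation}
It satisfies $|p|\le\mathbf 1_I$ and $\int_\R|p(t-s)-p(t)|\,dt\le2|s|$. Put
\[
J(s)=\int_\R h\bigl(t+s,x(t),p(t)\bigr)\,dt=\int_\R h\bigl(t,x(t-s),p(t-s)\bigr)\,dt.
\]
Applying \eqref{eq:lip} to the second expression gives
\[
|J(s)-J(0)|\le2M|s|+K\e^{-1}\cdot\e M|s|=M(2+K)|s|.
\]
By the first expression, Fubini's theorem and \eqref{eq:hyp}, the number $\E J(\sigma)$ lies within $\eta/\e$ of $\int_I\bar h(x(t),p(t))\,dt$. Hence
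\begin{equation}
\e\left|\int_I\Bigl(h\bigl(t,x(t),p(t)\bigr)-\bar h\bigl(x(t),p(t)\bigr)\Bigr)dt\right|\le\delta.\label{eq:dual}
\end{equation}

\emph{Step 2: separating.} Let $Z$ be the set of absolutely continuous $z$ on $I$ with $z(0)=x_0$ and $\dot z(t)\in\e G(t,x(t))$. It is non-empty and convex. Fix $n\ge1$ and $r>\delta$. We claim that $\max_i|x(t_i)-z(t_i)|<r$ for some $z\in Z$.

Otherwise a hyperplane in $(\R^d)^n$ separates the convex set $\{(x(t_i)-z(t_i))_i:z\in Z\}$ from the ball $\{a:\max_i|a_i|<r\}$. Scale its normal $(q_i)$ so that $\sum_i|q_i|=1$, and define $p$ by \eqref{eq:p}. Then
\[
r\le\inf_{z\in Z}\sum_iq_i\cdot\bigl(x(t_i)-z(t_i)\bigr)
=\int_Ip\cdot\dot x\,dt-\sup_{z\in Z}\int_Ip\cdot\dot z\,dt\le\delta.
\]
For the last inequality, bound $p\cdot\dot x$ by the support function of the inclusion that $x$ solves, evaluate the supremum by \eqref{eq:aumann}, and use \eqref{eq:dual}. This contradiction proves the claim. Since $x-z$ is $2\e M$-Lipschitz, the resulting $z$ satisfies $\|x-z\|\le r+2M/n$.

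\emph{Step 3: Gronwall's inequality.} Let $f(t,y)$ be the point of $\e G(t,y)$ nearest to $\dot z(t)$. This function is bounded, measurable in $t$ and continuous in $y$. By Carath\'eodory's existence theorem, $\dot y=f(t,y)$, $y(0)=x_0$ has a solution on $I$, and this solution satisfies $\dot y\in\e G(t,y)$. Since $\dot z\in\e G(t,x)$, we have $|\dot y-\dot z|\le\e K|y-x|$, so
\[
|y(t)-x(t)|\le\|x-z\|+\e K\int_0^t|y(s)-x(s)|\,ds.
\]
Thus $\|y-x\|\le e^K(r+2M/n)$. Letting $r\downarrow\delta$ and $n\to\infty$ proves the lemma.
\end{proof}

\section{Averaging Differential Inclusions}\label{sec:avg}

Each bound in this section comes from a choice of $\sigma$. For the main theorem we take a shift that is uniformly distributed modulo every period. Nothing but periodicity is required of the individual summands.

\begin{thm}\label{thm:main}
Let $F=F_1+\dots+F_m$ satisfy Assumption \ref{ass}, where $F_j$ has period $T_j>0$ in $t$. Then for every $\e>0$ the approximation error is at most
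\[
\e M\Bigl(1+\frac K2\Bigr)e^K\sum_{j=1}^mT_j.
\]
\end{thm}

\begin{proof}
Let $\sigma=\sigma_1+\dots+\sigma_m$, with the $\sigma_j$ independent and uniform on $[0,T_j]$. Fix $x$ and $p$, and put $\phi=h(\cdot,x,p)$. By \eqref{eq:supp}, $\phi$ is a sum of functions with periods $T_1,\dots,T_m$. It is therefore annihilated by the product of the commuting operators $D_j\phi=(\phi(\cdot+T_j)-\phi)/T_j$. Since $\frac d{dt}\E\phi(t+\sigma_j)=D_j\phi(t)$, the bounded continuous function $t\mapsto\E\phi(t+\sigma)$ has $m$-th distributional derivative $D_1\cdots D_m\phi=0$. It is a bounded polynomial, hence a constant. The constant is its time average, which equals the time average $\bar h(x,p)$ of $\phi$. So Lemma \ref{lem:key} applies with $\eta=0$ and $\E|\sigma|=\frac12\sum_jT_j$.
\end{proof}

The order $\e$ cannot be improved. For $F(t,x)=\{M\operatorname{sgn}\sin(2\pi t/T)\}$ and $\e\le2/T$ the error is $\e MT/2$, which is half of the bound.

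\begin{rem}\label{rem:variants}
The proof also covers the following variants, which correspond to those mentioned in \cite[Section 2]{B14}.

(a) The mapping $F$ is evaluated only at points that lie on solutions of \eqref{eq:inc} or \eqref{eq:avg}. It is thus enough to impose the hypotheses on an open set within which all solutions from $x_0$ continue to the whole of $I$.

(b) Convexity can be dropped. The mappings $F$ and $\co F$ have the same support function and the same average. By the Filippov--Wa\.zewski theorem \cite[Section 10.4]{AF}, under the remaining hypotheses the solutions for $F$ are uniformly dense among those for $\co F$.

(c) The Lipschitz constant of $F$ may be a function $k(t)$ with $\e\int_Ik\le K$, provided $\bar F$ is $K$-Lipschitz. The proviso is automatic if the inequality holds for all small $\e$. Indeed, Steps 1 and 3 use $k$ only through $\int_Ik$.

(d) In a separable Banach space, with closed convex values and closures of Aumann integrals, Steps 1 and 2 are unchanged, with the $q_i$ in the dual space. In Step 3 one uses Filippov's theorem \cite{Z}, which gives a solution $y$ with
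\[
|y(t)-z(t)|\le\int_0^te^{\e K(t-s)}\operatorname{dist}\bigl(\dot z(s),\e G(s,z(s))\bigr)\,ds\le(e^K-1)\|x-z\|.
\]
\end{rem}

We next recover Bright's additive estimate \cite[Theorem 4.5]{B14}, which is phrased in terms of the gauges $(\Delta,\eta)$ of Artstein \cite{A}.

\begin{thm}\label{thm:gauge}
Let $F=F_1+\dots+F_m$ satisfy Assumption \ref{ass}. Suppose that each $F_j$ is integrable and has an average $\bar F_j$, and that $\Delta_j>0$ and $\eta_j\ge0$ satisfy
\[
d_H\Bigl(\frac\e{\Delta_j}\int_{s_0}^{s_0+\Delta_j/\e}F_j(s,x)\,ds,\ \bar F_j(x)\Bigr)\le\eta_j
\qquad\text{for all }s_0\ge0,\ x\in\R^d.
\]
Then the approximation error is at most $M(1+\frac K2)e^K\sum_j\Delta_j+e^K\sum_j\eta_j$.
\end{thm}

\begin{proof}
Let $\sigma=\sum_j\sigma_j$, with the $\sigma_j$ independent and uniform on $[0,\Delta_j/\e]$. Let $h_j$ and $\bar h_j$ be the support functions of $F_j$ and $\bar F_j$. Integrating first over $\sigma_j$, and using the hypothesis with $s_0=t+\sum_{i\ne j}\sigma_i$, we get
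\[
|\E h_j(t+\sigma,x,p)-\bar h_j(x,p)|\le\eta_j|p|\qquad(t\ge0).
\]
Summing over $j$ gives \eqref{eq:hyp} with $\eta=\sum_j\eta_j$, while $\e\,\E|\sigma|=\frac12\sum_j\Delta_j$.
\end{proof}

A better shift removes the dependence on the number of periods. This is analogous to Bohr's inequality for primitives of trigonometric polynomials without low frequencies. The density we use is Bohman's kernel \cite{Bo}.

\begin{thm}\label{thm:max}
In addition to the hypotheses of Theorem \ref{thm:main}, suppose that each $F_j$ is integrable. Then the approximation error is at most
\[
\e M\Bigl(1+\frac K2\Bigr)e^K\max_jT_j.
\]
\end{thm}

\begin{proof}
Let $T=\max_jT_j$. Put $\psi(\xi)=\sqrt{2T}\cos(\pi T\xi)$ for $|\xi|\le1/(2T)$ and $\psi=0$ elsewhere, and let $\hat\psi(s)=\int\psi(\xi)e^{-2\pi is\xi}d\xi$. By Plancherel's theorem, $|\hat\psi|^2$ is the density of a random variable $\sigma$ with
\[
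\E\sigma^2=\frac1{4\pi^2}\int|\psi'|^2=\frac{T^2}4,\qquad
\E e^{2\pi i\lambda\sigma}=\int\psi(\xi+\lambda)\psi(\xi)\,d\xi=0\quad\text{for }|\lambda|\ge\frac1T.
\]
Taking $\lambda=k/T_j$ for the non-zero integers $k$ shows that $\sigma$ is uniform modulo $T_j$. Hence $\E h_j(t+\sigma,x,p)=\bar h_j(x,p)$ for every $j$. Lemma \ref{lem:key} applies with $\eta=0$ and $\E|\sigma|\le T/2$.
\end{proof}

\section{Application to Multi-Frequency Control Systems}\label{sec:control}

Consider a control system
\begin{equation}
\dot x=\e g(t,x,u),\quad u\in U,\quad x(0)=x_0,\label{eq:control}
\end{equation}
with measurable controls. Its approximation error is the Hausdorff distance between its set of trajectories on $I$ and the solution set of \eqref{eq:avg} for $F(t,x)=\co g(t,x,U)$. Our bounds apply when each periodic term has its own control.

\begin{cor}
Let $U=U_1\times\dots\times U_m$ be a product of non-empty compact subsets of Euclidean spaces, and let $g(t,x,u)=\sum_jg_j(t,x,u_j)$. Suppose that $g_j$ is bounded by $M_j$, measurable and $T_j$-periodic in $t$, $K_j$-Lipschitz in $x$ and continuous in $u_j$. Then the approximation error of \eqref{eq:control} is at most $\e M(1+\frac K2)e^K\max_jT_j$, where $M=\sum_jM_j$ and $K=\sum_jK_j$.
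\end{cor}

\begin{proof}
The mapping $F=\sum_j\co g_j(t,x,U_j)$ satisfies the hypotheses of Theorem \ref{thm:max}. By Filippov's selection lemma \cite[Section 8.2]{AF}, the trajectories of \eqref{eq:control} are exactly the solutions of $\dot x\in\e g(t,x,U)$, $x(0)=x_0$. These are dense among the solutions of \eqref{eq:inc} by Remark \ref{rem:variants}(b).
\end{proof}

If the terms share a control, the support function need not be a sum of periodic functions. It may contain arbitrarily low combination frequencies, and the classical obstruction of small divisors appears; see \cite{TZZ} for recent results on the rates of quasi-periodic averages. The following system satisfies the hypotheses of \cite[Theorem 5.2]{B14} but not its conclusion.

\begin{example}\label{ex}
Let $\theta=\sum_{n\ge1}10^{-n!}$, $U=[-1,1]$, $x_0=0$ and
\[
g(t,x,u)=\frac u2\cos\bigl(\pi(1-\theta)t\bigr)-\frac u2\cos\bigl(\pi(1+\theta)t\bigr)=u\sin(\pi t)\sin(\pi\theta t).
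\]
We show that the approximation error is not $O(\e)$. Here $F(t,x)=[-a(t),a(t)]$, where
\[
a(t)=|\sin\pi t|\,|\sin\pi\theta t|=\sum_{k,l\in\mathbb Z}c_kc_l\,e^{2\pi i(l\theta-k)t},\qquad c_k=\frac2{\pi(1-4k^2)}.
\]
The series converges absolutely and its frequencies are distinct, so $\bar F=[-c_0^2,c_0^2]$. Put $R(t)=\int_0^t(a(s)-c_0^2)\,ds$. Comparing the largest states that the two systems can reach at time $\e^{-1}$, we see that the error is at least $\e|R(\e^{-1})|$.

If the error were $O(\e)$, we would have $|R|\le C$ on $[0,\infty)$ for some $C>0$. For $1\le k\le l$ and $\lambda=2\pi(l\theta-k)$, integration by parts would then give
\[
\frac1{4\pi^2l^4}\le|c_kc_l|=\lim_{L\to\infty}\left|\frac1L\int_0^LR'(t)e^{-i\lambda t}\,dt\right|\le2\pi C\,|l\theta-k|.
\]
But $l=10^{N!}$ and $k=\lfloor l\theta\rfloor$ satisfy $|l\theta-k|\le2l^{-N}$, a contradiction for large $N$.
\end{example}

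\begin{rem}
The example also limits the bound for mappings with periodic entries in \cite[Corollary 4.9]{B14}. A Cartesian product of periodic mappings is a Minkowski sum, and for such products that bound follows from Theorem \ref{thm:main}. Periodicity of the coordinate projections, which is what the application to control systems uses, is not enough. The segment
\[
\Bigl\{\tfrac u2\bigl(\cos(\pi(1-\theta)t),\,-\cos(\pi(1+\theta)t)\bigr):|u|\le1\Bigr\}\subset\R^2
\]
has periodic projections, and it has an average because it is almost periodic in $t$. Adding the two coordinates maps its original and averaged solution sets onto those of Example \ref{ex}, so its error is not $O(\e)$ either. The step that fails is in the proof of \cite[Theorem 4.8]{B14}, where the distance between two sets is bounded through the distances between their coordinate projections. The two diagonals of a square show that no such bound holds in general.
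\end{rem}

\end{document}
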